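\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\defeq}{\coloneqq}
\newcommand{\Unif}{\mathsf{Unif}}
\newcommand{\Trad}{T^\star_{\rm rad}}
\newcommand{\pirad}{\pi^\star_{\rm rad}}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The query complexity of radial variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Radial variational inference seeks the rotation-invariant distribution closest in KL divergence to a posterior $\pi\propto\exp(-V)$ on $\R^d$. For strongly log-concave and log-smooth $\pi$ with condition number $\kappa$, \citet{GCFP26} state that the associated transport map can be learned to accuracy $\eps$ in $\widetilde O(\kappa^5/\eps)$ iterations with exact integration, or in $\widetilde O(d\kappa^{5/2}/\eps^5)$ stochastic iterations. We give an algorithm that uses $O(\kappa/\eps^2+\log d)$ evaluations of $\nabla V$ in total. We prove that this is optimal among all randomized first-order algorithms: up to a constant when $d\gtrsim\kappa^2/\eps^2$, and up to logarithmic factors as soon as $d$ is polylogarithmic in $\kappa/\eps$. With exact spherical integration, we remove the dependence on $\kappa$ altogether. We also remove the factor $\kappa$ from the known second-derivative estimate for the optimal radial map, and show that the sharp uniform bound on this derivative is of order $\sqrt\kappa$ in every dimension.
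\end{abstract}

\section{Introduction}
Variational inference (VI) replaces an intractable posterior $\pi\propto\exp(-V)$ on $\R^d$ by its best approximation within a simpler family \citep{Blei17}. This paper concerns the family $\mathcal C_{\rm rad}$ of radially symmetric distributions, that is, the problem
\begin{align*}
\pirad\defeq\operatorname*{arg\,min}_{\mu\in\mathcal C_{\rm rad}}\KL(\mu\,\|\,\pi)\,.
\end{align*}
\citet{GCFP26} introduced it as a way to correct the tails of a Gaussian approximation after whitening. They represent the solution by the optimal transport map $\Trad$ from $\rho=\mathcal N(0,I)$ to $\pirad$, and they assume that $V$ is $\ell_V$-strongly convex, $L_V$-smooth, and minimized at the origin. We work in the same setting, write $\kappa\defeq L_V/\ell_V$, and call a random map $\hat T$ \emph{$\eps$-accurate} if
\begin{align*}
\ell_V\,\E\|\hat T-\Trad\|_{L^2(\rho)}^2\le\eps^2\,.
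\end{align*}

Existing algorithms optimize over transport maps, following the approach of \citet{JCP23} to mean-field VI. The algorithm \texttt{radVI} of \citet{GCFP26} runs projected gradient descent over $J=\widetilde\Theta(\kappa^2/\eps)$ basis functions. Their Theorem~4.3 states that $\widetilde O(\kappa^5/\eps)$ iterations suffice if the $J+1$ integrals forming each gradient are exact.\footnote{We quote these bounds as stated. The proof of their Theorem~4.3 yields $\widetilde O(\kappa J^2)$ iterations, which is $\widetilde O(\kappa^5/\eps^2)$ for this $J$. Our comparisons hold under either reading.} For Monte Carlo gradients, their Theorem~4.6 states $\widetilde O(d\kappa^{5/2}/\eps^5)$ iterations. \citet{Nylof26} combine momentum with a proximal treatment of the entropy. With exact gradients, they reduce the number of outer iterations to $\sqrt\kappa$ times a logarithm, and they also analyze a stochastic variant.

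An exact gradient involves high-dimensional integrals, so an iteration count does not determine how often the posterior must be evaluated. \citet{Park26} make this distinction precise for Gaussian VI: $\widetilde O(\sqrt\kappa)$ exact iterations suffice, yet $\kappa^{1-o(1)}$ pointwise queries are necessary at fixed accuracy. For mean-field location-scale families, \citet{Kim25} show that stochastic gradients need cost only a logarithmic factor in $d$. To our knowledge, the number of pointwise queries required by radial VI has not been determined.

\subsection{Contributions}
We show that, in high dimension, the number of first-order queries needed to compute an $\eps$-accurate map is
\begin{align*}
\Theta\Bigl(\frac{\kappa}{\eps^2}+\log d\Bigr)\,.
\end{align*}

In Section~\ref{sec:theory}, we prove two structural results. Proposition~\ref{prop:noise} bounds the variance of the derivative of $V$ along a random ray; the bound is linear in $\kappa$ and does not involve $d$. Theorem~\ref{thm:reg} improves the regularity theorem of \citet[Theorem~3.5]{GCFP26} by a factor of order at least $\kappa$ at every radius, and gives the sharp uniform estimate.

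In Section~\ref{sec:algo}, we present the algorithm \texttt{radInt}, which locates the typical radius of $\pirad$ and then integrates noisy radial derivatives around it. Our main result, Theorem~\ref{thm:main}, shows that it needs $O(\kappa/\eps^2+\log d)$ evaluations of $\nabla V$. This holds for all $d\ge2$, with no warm start and no hidden logarithms. If spherical averages can be computed exactly, then $O(\eps^{-1}\sqrt{\log(1/\eps)}+\log d)$ of them suffice for any $\kappa$ (Theorem~\ref{thm:exact}). Up to logarithms, this is $\kappa^2$ times fewer integrals than a single iteration of \texttt{radVI} uses.

In Section~\ref{sec:lower}, we prove matching lower bounds (Theorem~\ref{thm:lower}). They apply to every randomized adaptive first-order algorithm, including any Monte Carlo implementation of the methods above.

\subsection*{Notation}
The letters $c,C$ denote positive universal constants, which may change from line to line, and $a\lesssim b$ means $a\le Cb$. Throughout, $d\ge2$, $n\defeq d-1$, and $0<\eps\le1/2$. The direction $\theta$ is drawn from the uniform law $\Unif$ on $S^{d-1}$. The law of $\|X\|$ for $X\sim\rho$ is $\tilde\rho$. We identify measures with their densities, and $\nu|_I$ is $\nu$ conditioned on $I$.

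\section{Background}
\subsection{Radial transport}
A radial map has the form $T(x)=\Psi(\|x\|)\,x/\|x\|$, with a non-negative increasing \emph{profile} $\Psi$. Monotone couplings are optimal on the line, so two such maps satisfy
\begin{align}\label{eq:isometry}
\|T_1-T_2\|_{L^2(\rho)}=\|\Psi_1-\Psi_2\|_{L^2(\tilde\rho)}=W_2\bigl((\Psi_1)_\sharp\tilde\rho,(\Psi_2)_\sharp\tilde\rho\bigr)\,.
\end{align}
We will compare laws on the line through the \emph{likelihood ratio order}: if $G_1'\ge G_0'$ almost everywhere on an interval, then each quantile of the law proportional to $e^{-G_1}$ on that interval is at most the corresponding quantile of the law proportional to $e^{-G_0}$.

\subsection{Functional inequalities}
The Poincar\'e inequality on the sphere states that, for $f\in C^1(S^{d-1})$,
\begin{align}\label{eq:poincare}
\Var f(\theta)\le n^{-1}\,\E\|\nabla_{S^{d-1}}f(\theta)\|^2\,.
\end{align}
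A log-concave law $\nu$ on $\R$ satisfies $\Var_\nu f\le12\Var(\nu)\int(f')^2\dd\nu$ \citep{Bobkov99}. By \citet[Theorem~1]{Peyre18}, $W_2(\mu,\nu)\le2\sup\{\int f\dd(\mu-\nu):\int(f')^2\dd\nu\le1\}$. These two facts and the Cauchy--Schwarz inequality give, for log-concave $\nu$,
\begin{align}\label{eq:w2chi}
W_2^2(\mu,\nu)\le48\Var(\nu)\,\chi^2(\mu\,\|\,\nu)\,.
\end{align}

\section{Setup and theoretical results}\label{sec:theory}
We assume throughout that $V\in C^2(\R^d)$ and, for known constants $0<\ell_V\le L_V$,
\begin{align}\label{WC}\tag{$\mathsf{WC}$}
\ell_VI\preceq\nabla^2V\preceq L_VI\,,\qquad\nabla V(0)=0\,.
\end{align}
Replacing $V$ by $V(\cdot/\sqrt{\ell_V})$ multiplies $\Trad$ by $\sqrt{\ell_V}$. \emph{Outside the statements of the theorems, we therefore take $\ell_V=1$ and $L_V=\kappa$.}

Define the derivative along a ray and its spherical average by
\begin{align*}
g_\theta(r)\defeq\langle\theta,\nabla V(r\theta)\rangle\,,\qquad g(r)\defeq\E g_\theta(r)\,.
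\end{align*}
Both vanish at zero and have derivatives in $[1,\kappa]$. \citet[Proposition~3.3]{GCFP26} show that $\pirad(x)\propto\exp(-\E V(\|x\|\theta))$. Hence the norm of a sample from $\pirad$ has density $\nu=e^{-F}/Z$ on $(0,\infty)$, where
\begin{align*}
F'(r)=g(r)-\frac nr\,,\qquad F''(r)=g'(r)+\frac n{r^2}\ge1\,.
\end{align*}
Let $m\in(0,\sqrt n]$ be the minimizer of $F$, and normalize $F(m)=0$. Then $Z=\int_0^\infty e^{-F}\le\sqrt{2\pi}$ measures the width of $\nu$. The profile $\Psi^\star$ of $\Trad$ is the increasing map that pushes $\tilde\rho$ to $\nu$.

\subsection{Fluctuations of radial derivatives}\label{sec:noise}
One evaluation of $\nabla V$ provides an unbiased estimate of $g(r)$, with variance $v(r)\defeq\Var g_\theta(r)$. Near the mode, a direct use of \eqref{eq:poincare} gives $v\lesssim\kappa^2$. The next result, proved in Appendix~\ref{app:noise}, shows that the variance can be much larger than $\kappa$ there only if $\nu$ is narrow or $F$ is steep. In both situations $\nu$ is less sensitive to errors in $F'$.

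\begin{prop}[Variance of radial derivatives]\label{prop:noise}
For every $r>0$,
\begin{align}\label{eq:noise1}
v(r)\lesssim\kappa\,(1+|r-m|)\,\bigl(Z^{-2}+|F'(r)|\bigr)\,.
\end{align}
If $r\le\sqrt n$ and $|r-m|\ge1$, then also
\begin{align}\label{eq:noise2}
v(r)\le10\kappa\,|F'(r)|\,.
\end{align}
\end{prop}

\subsection{Sharp regularity of optimal radial maps}
\citet[Theorem~3.5]{GCFP26} deduce $L_V^{-1/2}\le(\Psi^\star)'\le\ell_V^{-1/2}$ from the contraction theorem of \citet{Caffarelli00}, and they prove
\begin{align*}
|(\Psi^\star)''(r)|\lesssim\frac{\kappa}{\sqrt{\ell_V}}\,\Bigl(1+\frac d{r^2}\Bigr)\,(1+|r-\sqrt d|)\,.
\end{align*}
Neither the factor $\kappa$ nor the divergence at zero and infinity is needed.

\begin{theorem}[Sharp second-order regularity]\label{thm:reg}
Assume \eqref{WC}, and let $\omega(r)\defeq|r-d/r|=(1+\sqrt d/r)\,|r-\sqrt d|$. For all $r>0$,
\begin{align*}
\frac{|(\Psi^\star)''(r)|}{(\Psi^\star)'(r)}\le\min\Bigl\{4+\omega(r)\,,\ \frac{3\kappa}{\omega(r)}\Bigr\}\,.
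\end{align*}
In particular, $\sup_r|(\Psi^\star)''(r)|\le6\sqrt{\kappa/\ell_V}$. Conversely, for every $d\ge2$ and $\kappa\ge25$, some $V$ satisfying \eqref{WC} has $\sup_r|(\Psi^\star)''(r)|\ge\frac18\sqrt{\kappa/\ell_V}$.
\end{theorem}

The earlier proof bounds the two terms of the differentiated Monge--Amp\`ere equation separately, by Taylor expansion at the modes. We compare each term with a hazard rate instead. The transport matches the hazard rates of $\tilde\rho$ and $\nu$ exactly, so the leading contributions cancel. The details are in Appendix~\ref{app:reg}.

\section{Localize then integrate}\label{sec:algo}
By \eqref{eq:isometry}, learning $\Trad$ amounts to learning the one-dimensional law $\nu$. We do so by estimating $F'$ and integrating it. This requires us to understand how errors in $F$ affect $\nu$, and to find $m$ cheaply in a range of length $\sqrt n$. The proofs for this section are in Appendix~\ref{app:algo}.

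\subsection{Approximation guarantees}
Errors in the potential may grow in proportion to $F$ itself, and their effect is damped by the width $Z$.

\begin{prop}[Stability]\label{prop:stab}
Let $I\subseteq(0,\infty)$ be an interval with $\nu(I^c)\le1/2$. Let $D:I\to\R$ be continuous with $|D|\le A+F/4$ for some $A\ge1$, and let $\hat\nu\propto e^{-F-D}\mathbf 1_I$. Then
\begin{align}
W_2(\hat\nu,\nu)&\lesssim ZA\,,\label{eq:stab1}\\
W_2(\hat\nu,\nu)&\lesssim e^{2A}Z\,\Bigl(\sqrt{\nu(I^c)}+\sup_I\frac{|D|}{(1+F)^2}\Bigr)\,.\label{eq:stab2}
\end{align}
\end{prop}

The factor $Z$ here compensates for the factor $Z^{-2}$ in the variance bound \eqref{eq:noise1}. This is why the final complexity is linear in $\kappa$. The algorithm does not need to know $Z$.

\subsection{Proposed algorithm: \texttt{radInt}}
Algorithm~\ref{alg} has two stages. The first finds $m$ up to a constant, using bisection along one random ray followed by a search with median-of-means sign tests \citep{NY83}. The second spends one query on each cell of a grid that coarsens away from the estimated mode. After the queries, only one-dimensional distribution functions need to be computed and inverted.

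\begin{algorithm}[t]
\caption{\texttt{radInt}}\label{alg}
\textbf{Input:} access to $\nabla V$, and the parameters $\kappa,\eps$. All directions are independent draws from $\Unif$.

\smallskip
\textbf{Localization stage:}
\begin{enumerate}
\item Draw one direction $\theta$. By bisection on $[0,\sqrt n]$, find $a_0$ within distance $1$ of the zero of $r\mapsto g_\theta(r)-n/r$. Set $W_0\defeq2\kappa^2/\eps^2$ and $\cI\gets[a_0-W_0,a_0+W_0]\cap[0,\sqrt n]$.
\item While the length $W$ of $\cI$ exceeds $4$, let $a$ be its midpoint. Form $2\lceil16\log(W/\eps)\rceil+1$ averages of $g_\theta(a)-n/a$, each over $\lceil160\kappa/W\rceil$ new directions. If their median is positive, remove the right quarter of $\cI$; otherwise remove the left quarter.
\item Let $r_0$ be the midpoint of $\cI$. Set $R\defeq2+3\sqrt{\log(1/\eps)}$ and $I\defeq(r_0-R,r_0+R)\cap(0,\infty)$.
\end{enumerate}
\textbf{Integration stage:}
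\begin{enumerate}\setcounter{enumi}{3}
\item Set $J\defeq\lceil4\kappa/\eps^2\rceil$, and cut $I$ into cells at the points $r_0\pm j/(J-j)$, $0\le j<J$.
\item For each cell, draw a new direction $\theta$ and let $\hat g$ equal $g_\theta(s)$ on that cell, where $s$ is its midpoint. Let $\hat\Psi$ be the increasing map that pushes $\tilde\rho$ to
\[
\hat\nu(r)\propto r^n\exp\Bigl(-\int_{r_0}^r\hat g\Bigr)\,\mathbf 1_I(r)\,.
\]
\end{enumerate}
\textbf{Return:} the radial map whose profile is the pointwise median of $\hat\Psi$ over five runs of step~5.
\end{algorithm}

\subsection{Complexity guarantees}
Our main result is the following.

\begin{theorem}[Complexity of \texttt{radInt}]\label{thm:main}
Assume \eqref{WC}, and let $d\ge2$ and $0<\eps\le1/2$. On every execution, Algorithm~\ref{alg} evaluates $\nabla V$ at most $C\,(\kappa/\eps^2+\log d)$ times. Its output satisfies
\begin{align*}
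\ell_V\,\E\|\hat T-\Trad\|_{L^2(\rho)}^2\le C\eps^2\,.
\end{align*}
\end{theorem}

Running the algorithm with $c\eps$ in place of $\eps$ thus gives an $\eps$-accurate map at the same order of cost.

To see where the rate comes from, note that the cells near $m$ have length of order $\eps^2/\kappa$. The error $D(r)=\int_m^r(\hat g-g)$ is a random walk up to a small bias, and by \eqref{eq:noise1} it accumulates variance of order at most
\begin{align*}
Z\cdot\frac{\eps^2}{\kappa}\cdot\frac{\kappa}{Z^2}=\frac{\eps^2}{Z}
\end{align*}
across the bulk of $\nu$. When $Z\ge\eps$, \eqref{eq:stab2} turns this into a squared error $O(Z\eps^2)$. When $Z<\eps$, we use \eqref{eq:stab1} instead. The proof controls the tails with a weighted maximal inequality, and the final median suppresses the rare runs in which the walk is too large.

\subsection{Exact integration}
The deterministic guarantees of \citet{GCFP26} and \citet{Nylof26} assume that averages of $\nabla V$ are available without error. If we may likewise evaluate $g$ exactly, the condition number plays no role.

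\begin{theorem}[Complexity with exact averages]\label{thm:exact}
Assume \eqref{WC}. A deterministic algorithm computes an $\eps$-accurate radial map from $O(\log d)$ sequential evaluations of $g$, followed by one batch of $O(\eps^{-1}\sqrt{\log(1/\eps)})$ evaluations of $g$.
\end{theorem}

In the Hilbert space formulation of \citet{Nylof26}, the radial gradient of the potential energy at the identity is the map $x\mapsto g(\|x\|)\,x/\|x\|$. All the values used in Theorem~\ref{thm:exact} can be read off this one gradient.

\section{Lower bounds}\label{sec:lower}
Let $\mathsf N(d,\kappa,\eps)$ be the least $N$ for which some randomized algorithm, making at most $N$ adaptive queries $x\mapsto(V(x),\nabla V(x))$, returns an $\eps$-accurate map for every $V$ satisfying \eqref{WC}. Computation between queries is unrestricted.

\begin{theorem}[Optimality of \texttt{radInt}]\label{thm:lower}
Let $\kappa\ge2$ and $0<\eps\le1/2$.
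\begin{enumerate}
\item[(a)] If $d\ge C$, then $\mathsf N(d,\kappa,\eps)\ge c\log d$, even for radially symmetric targets.
\item[(b)] If $d\ge C\kappa^2/\eps^2$, then $\mathsf N(d,\kappa,\eps)\ge c\kappa/\eps^2$, even for Gaussian targets.
\item[(c)] If $d\ge C\log^C(\kappa/\eps)$, then $\mathsf N(d,\kappa,\eps)\ge c\kappa\eps^{-2}\log^{-C}(\kappa/\eps)$.
\end{enumerate}
In particular, $\mathsf N(d,\kappa,\eps)=\Theta(\kappa/\eps^2+\log d)$ whenever $d\ge C\kappa^2/\eps^2$.
\end{theorem}

Part~(a) hides the mode in a tree of nested intervals, a classical device in convex optimization \citep{NY83}. Part~(b) uses the fact that radial VI for a Gaussian target is a trace estimation problem. Its hard instances are random projections of two nearby ranks, as in \citet{WWZ14} and \citet{SW23}. Part~(c) hides small caps inside a ball. \citet{Park26} use one such cap for Gaussian VI, and random families of caps appear in the work of \citet{Nazarov03} on Gaussian perimeter. We place a Poisson process of caps in each of several coordinate blocks and force the algorithm to estimate its intensity, which yields the product of $\kappa$ and $\eps^{-2}$. The proofs are in Appendix~\ref{app:lower}.

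\section{Conclusion}
We have determined the first-order query complexity of radial VI for well-conditioned targets in high dimension, together with the sharp uniform bound on the second derivative of the optimal radial map. The upper bounds are attained by a new algorithm, and we do not know whether the iterates of \texttt{radVI} can attain them too. The exact complexity also remains open for $d\ll\kappa^2/\eps^2$. There our bounds differ by logarithmic factors, and we have no matching lower bound once $d$ is below a power of $\log(\kappa/\eps)$.

\begin{thebibliography}{99}
\bibitem[Blei et~al.(2017)]{Blei17} D.~M. Blei, A.~Kucukelbir, and J.~D. McAuliffe. Variational inference: a review for statisticians. \emph{J. Amer. Statist. Assoc.}, 112:859--877, 2017.
\bibitem[Bobkov(1999)]{Bobkov99} S.~G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.}, 27:1903--1921, 1999.
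\bibitem[Caffarelli(2000)]{Caffarelli00} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214:547--563, 2000.
\bibitem[Ghafourpour et~al.(2026)]{GCFP26} L.~Ghafourpour, S.~Chewi, A.~Figalli, and A.-A. Pooladian. Variational inference via radial transport. \emph{AISTATS}, 2026. arXiv:2602.17525.
\bibitem[H\'ajek and R\'enyi(1955)]{HR55} J.~H\'ajek and A.~R\'enyi. Generalization of an inequality of Kolmogorov. \emph{Acta Math. Acad. Sci. Hungar.}, 6:281--283, 1955.
\bibitem[Jiang et~al.(2023)]{JCP23} Y.~Jiang, S.~Chewi, and A.-A. Pooladian. Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. arXiv:2312.02849, 2023.
\bibitem[Kim et~al.(2025)]{Kim25} K.~Kim, Y.-A. Ma, T.~Campbell, and J.~R. Gardner. Nearly dimension-independent convergence of mean-field black-box variational inference. arXiv:2505.21721, 2025.
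\bibitem[Nazarov(2003)]{Nazarov03} F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 2003.
\bibitem[Nemirovski and Yudin(1983)]{NY83} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nyl\"of et~al.(2026)]{Nylof26} J.~Nyl\"of, S.~Nietert, J.~Pallage, G.~Ferrari-Trecate, D.~Kuhn, and J.~Lygeros. An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468, 2026.
\bibitem[Park et~al.(2026)]{Park26} J.~R. Park, U.~Jang, and Y.~Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.
\bibitem[Peyre(2018)]{Peyre18} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}, 24, 2018. arXiv:1104.4631.
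\bibitem[Saumard and Wellner(2014)]{SaW14} A.~Saumard and J.~A. Wellner. Log-concavity and strong log-concavity: a review. \emph{Stat. Surv.}, 8:45--114, 2014.
\bibitem[Swartworth and Woodruff(2023)]{SW23} W.~Swartworth and D.~P. Woodruff. Optimal eigenvalue approximation via sketching. arXiv:2304.09281, 2023.
\bibitem[Wimmer et~al.(2014)]{WWZ14} K.~Wimmer, Y.~Wu, and P.~Zhang. Optimal query complexity for estimating the trace of a matrix. \emph{ICALP}, 2014.
\end{thebibliography}

\appendix

\section{Omitted proofs from Section~\ref{sec:noise}}\label{app:noise}
\subsection{Elementary bounds on the radial law}
The following standard consequences of convexity are used in several proofs.

\begin{lemma}\label{lem:basic}
For $r>0$, $0\le s<1$, and $t\ge0$,
\begin{gather*}
(r-m)^2\le2F(r)\,,\qquad|r-m|\le Z\,(1+F(r))\,,\qquad\int e^{sF}\dd\nu\le\frac1{1-s}\,,\\
\nu(|r-m|\ge t)\le2e^{-t^2/4}\,,\qquad\int(r-m)^2\dd\nu\le\min\{1,CZ^2\}\,.
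\end{gather*}
\end{lemma}
\begin{proof}
The first bound follows from $F''\ge1$. Convexity gives $F(m+u(r-m))\le uF(r)$ for $u\in[0,1]$. Integrating in $u$ yields
\[
Z\ge|r-m|\,\frac{1-e^{-F(r)}}{F(r)}\ge\frac{|r-m|}{1+F(r)}\,.
\]
Integrating in $r$ instead yields $\int e^{-uF}\le Z/u$, which is the third bound with $u=1-s$. The fourth follows from the first, the third with $s=1/2$, and Markov's inequality. Finally, integration by parts gives $\int(r-m)^2\dd\nu\le\int(r-m)F'\dd\nu=1$, while the second and third bounds give $\int(r-m)^2\dd\nu\lesssim Z^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}
Fix $a>0$. The spherical gradient of $\theta\mapsto g_\theta(a)$ is the tangential part of $\nabla V(a\theta)+a\nabla^2V(a\theta)\,\theta$. A matrix with $0\preceq M\preceq\kappa I$ satisfies $\|M\theta\|^2\le\kappa\langle\theta,M\theta\rangle$. Applying this to $\int_0^1\nabla^2V(ua\theta)\dd u$ and to $\nabla^2V(a\theta)$ gives
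\[
\|\nabla V(a\theta)\|^2\le\kappa a\,g_\theta(a)\,,\qquad\|\nabla^2V(a\theta)\,\theta\|^2\le\kappa\,g_\theta'(a)\,.
\]
By \eqref{eq:poincare},
\begin{align}\label{eq:va}
v(a)\le\frac{2\kappa}n\,\bigl(ag(a)+a^2g'(a)\bigr)=\frac{2\kappa}n\,\bigl(aF'(a)+a^2F''(a)\bigr)\,.
\end{align}
The increment $g_\theta(r)-g_\theta(a)$ has the sign of $r-a$ and size at most $\kappa|r-a|$. Its second moment is therefore at most $\kappa\,|r-a|\,|g(r)-g(a)|$. Since $0\le g'\le F''$, we obtain
\begin{align}\label{eq:transfer}
v(r)\le2v(a)+2\kappa\,|r-a|\,|F'(r)-F'(a)|\,.
\end{align}
It remains to choose a point $a$ at which $F''$ is small.

Since $\int|F'|e^{-F}=2$, the set $\{|F'|>4/Z\}$ contributes at most $Z/2$ to $\int e^{-F}$. As $e^{-F}\le1$, the interval $\{|F'|\le4/Z\}$ has length at least $Z/2$. Take a subinterval of length $Z/2$ that contains $m$. By the mean value theorem, it contains a point $a$ with $F''(a)\le16/Z^2$. This point also satisfies $|F'(a)|\le4/Z$, $|a-m|\le2$, and $a\le3\sqrt n$. As $Z\le\sqrt{2\pi}$, \eqref{eq:va} gives $v(a)\lesssim\kappa/Z^2$, and \eqref{eq:transfer} gives \eqref{eq:noise1}.

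For \eqref{eq:noise2}, take the unit interval that has $r$ as an endpoint and lies between $r$ and $m$. On it, $F'$ has constant sign and $|F'|\le|F'(r)|$. Hence it contains a point $a\le\sqrt n$ with $F''(a)\le|F'(r)|$. Now \eqref{eq:va} gives $v(a)\le4\kappa|F'(r)|$, and \eqref{eq:transfer} gives the claim.\qed

\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}
Write $\Psi=\Psi^\star$ and $u\defeq\Psi''/\Psi'$. We use the known bounds $\kappa^{-1/2}\le\Psi'\le1$, which imply $\kappa^{-1/2}r\le\Psi(r)\le r$. Define the hazard rates
\[
h_\nu(s)\defeq\frac{\nu(s)}{\nu((s,\infty))}\,,\qquad b_\nu(s)\defeq\frac{\nu(s)}{\nu((0,s))}\,.
\]
A subscript $\rho$ refers to the same quantities for $\tilde\rho$, which is the case $g(r)=r$, $\kappa=1$. In particular $F_\rho'(r)=r-n/r$. Conservation of mass and the logarithmic derivative of $\tilde\rho=\nu(\Psi)\,\Psi'$ give
\begin{align}\label{eq:match}
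h_\rho=\Psi'\,h_\nu(\Psi)\,,\qquad b_\rho=\Psi'\,b_\nu(\Psi)\,,\qquad u=\Psi'\,F'(\Psi)-F_\rho'\,.
\end{align}

\textbf{Step 1: Compare the hazard rates with $F'$.}
Let $X\sim\nu$. Log-concavity implies that $h_\nu$ is non-decreasing and $b_\nu$ is non-increasing \citep[see][]{SaW14}. Consequently,
\[
\E[X-s\mid X>s]\le1/h_\nu(s)\,,\qquad\E[s-X\mid X<s]\le1/b_\nu(s)\,.
\]
We have $h_\nu(s)=\E[F'(X)\mid X>s]$, and $0\le F''\le\kappa+n/s^2$ on $[s,\infty)$. Thus
\begin{align}\label{eq:upper}
0\le h_\nu(s)-F'(s)\le\frac{\kappa+n/s^2}{h_\nu(s)}\,.
\end{align}
Integrating $(t\nu(t))'=(d-tg(t))\,\nu(t)$ over $(0,s)$ gives $sb_\nu(s)=d-\E[Xg(X)\mid X<s]\le d$. The derivative of $tg(t)$ lies in $[0,2\kappa s]$ on $(0,s)$, so
\begin{align}\label{eq:lowertail}
e_\nu(s)\defeq b_\nu(s)+F'(s)-\frac1s=\frac{\E[sg(s)-Xg(X)\mid X<s]}s\in\Bigl[0,\frac{2\kappa}{b_\nu(s)}\Bigr]\,.
\end{align}

\textbf{Step 2: Prove the bound without $\kappa$.}
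By Step~1 and \eqref{eq:match}, both $\Psi'F'(\Psi)$ and $F_\rho'$ lie in $[-b_\rho,h_\rho]$. Hence $|u|\le b_\rho+h_\rho$.

For $r\ge\sqrt d$, we have $F_\rho'=\omega+1/r\ge0$, and \eqref{eq:upper} gives $(h_\rho-F_\rho')^2\le2$. For $r\le\sqrt d$, we have $b_\rho=\omega+e_\rho$, and \eqref{eq:lowertail} gives $e_\rho^2\le2$. Therefore
\begin{align}\label{eq:hb}
\omega\le h_\rho\le\omega+1+\sqrt2\quad(r\ge\sqrt d)\,,\qquad\omega\le b_\rho\le\omega+\sqrt2\quad(r\le\sqrt d)\,.
\end{align}
By monotonicity, $h_\rho\le1+\sqrt2$ for $r\le\sqrt d$ and $b_\rho\le\sqrt2$ for $r\ge\sqrt d$. Thus $|u|\le\omega+4$ everywhere.

\textbf{Step 3: Use the cancellation in the tails.}
Suppose $r\ge\sqrt d$. By \eqref{eq:match},
\begin{align}\label{eq:cancel}
u=(h_\rho-F_\rho')-\Psi'\cdot(h_\nu-F')(\Psi)\,.
\end{align}
Since $n/\Psi^2\le\kappa$ and $\Psi'/h_\nu(\Psi)=(\Psi')^2/h_\rho\le1/h_\rho$, both terms lie in $[0,2\kappa/h_\rho]$ by \eqref{eq:upper}. With \eqref{eq:hb}, this gives $|u|\le2\kappa/\omega$.

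Suppose $r\le\sqrt d$. Put $z\defeq\Psi'/\Psi-1/r$ and $e\defeq\Psi'e_\nu(\Psi)-e_\rho$. As before, \eqref{eq:lowertail} gives $|e|\le2\kappa/b_\rho$. Substituting first \eqref{eq:lowertail} and then $F'(s)=g(s)-n/s$ into \eqref{eq:match} gives two expressions for $u$:
\[
u=z+e\,,\qquad u=\Psi'g(\Psi)-r-nz\,.
\]
Eliminating $z$, we find $(n+1)\,u=\Psi'g(\Psi)-r+ne$. Since $0\le\Psi'g(\Psi)\le\kappa r$ and $r/d\le1/b_\rho$, it follows that $|u|\le3\kappa/b_\rho\le3\kappa/\omega$.

This proves the pointwise bound. The uniform bound follows from $\Psi'\le1$ and $\min\{4+\omega,3\kappa/\omega\}\le4+\sqrt{3\kappa}\le6\sqrt\kappa$.

\textbf{Step 4: Show sharpness.}
Let $s>\sqrt n$ solve $s-n/s=\sqrt\kappa$, and take $V(x)=\int_0^{\|x\|}g$ with $g(t)=t+(\kappa-1)(t-s)_+$. Then $F'(s)=\sqrt\kappa$ and
\[
\frac1{h_\nu(s)}\le\int_0^\infty e^{-\sqrt\kappa\,y-\kappa y^2/2}\dd y\le\frac2{3\sqrt\kappa}\,.
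\]
On the other hand, \eqref{eq:upper} gives $h_\nu(s)\le2\sqrt\kappa$. At $r\defeq\Psi^{-1}(s)\ge s$ we have $h_\rho(r)\ge F_\rho'(r)\ge\sqrt\kappa$, so $\Psi'(r)\ge1/2$ by \eqref{eq:match}. Moreover, \eqref{eq:cancel} gives
\[
-u(r)\ge h_\rho(r)\Bigl(1-\frac{F'(s)}{h_\nu(s)}\Bigr)-\frac2{h_\rho(r)}\ge\frac{\sqrt\kappa}3-\frac2{\sqrt\kappa}>\frac{\sqrt\kappa}4
\]
for $\kappa\ge25$. Thus $|\Psi''(r)|>\sqrt\kappa/8$. To make $V$ twice differentiable, mollify the corner of $g$. This preserves $1\le g'\le\kappa$ and changes $g$ by an arbitrarily small amount near $s$ only. By \eqref{eq:match}, $\Psi''(r)$ changes by an arbitrarily small amount as well.\qed

\section{Omitted proofs from Section~\ref{sec:algo}}\label{app:algo}
\subsection{Proof of Proposition~\ref{prop:stab}}
Lemma~\ref{lem:basic} gives $\nu(F>5)\le2e^{-5/2}<1/4$. Hence $\nu(I\cap\{F\le5\})\ge1/4$, and $z\defeq\int_Ie^{-D}\dd\nu\gtrsim e^{-A}$. It follows that
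\[
\int e^{F/2}\dd\hat\nu\le z^{-1}e^A\int e^{3F/4}\dd\nu\lesssim e^{2A}\,.
\]
Thus $\hat\nu(F>4A+y)\lesssim e^{-y/2}$, and $\int(1+F)^2\dd\hat\nu\lesssim A^2$. Since $|r-m|\le Z(1+F)$, both $\hat\nu$ and $\nu$ are within $CZA$ of the point mass at $m$. This proves \eqref{eq:stab1}.

Let $M$ be the supremum in \eqref{eq:stab2}. Using $|e^{-D}-1|\le|D|e^{|D|}$, we get
\begin{align*}
\chi^2(\hat\nu\,\|\,\nu)\le z^{-2}\int(e^{-D}\mathbf 1_I-1)^2\dd\nu\le z^{-2}\Bigl(\nu(I^c)+M^2e^{2A}\int(1+F)^4e^{F/2}\dd\nu\Bigr)\,.
\end{align*}
By Lemma~\ref{lem:basic}, the last integral is $O(1)$ and $\Var(\nu)\lesssim Z^2$. Now \eqref{eq:stab2} follows from \eqref{eq:w2chi}.\qed

\subsection{Analysis of the localization stage}
\begin{lemma}\label{lem:loc}
The localization stage makes $O(\kappa/\eps^2+\log d)$ queries, and
\[
\E\bigl[(r_0-m)^2\,\mathbf 1_{|r_0-m|>2}\bigr]\lesssim\eps^4\,.
\]
\end{lemma}
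\begin{proof}
The function $g_\theta(r)-n/r$ has derivative at least $1$ and a zero in $(0,\sqrt n]$, so the bisection costs $O(\log d)$ queries. The lengths $W$ in the loop form a geometric sequence in $(4,2W_0]$. The cost of the loop is therefore at most
\[
C\sum_W\Bigl(1+\frac\kappa W\Bigr)\log\frac W\eps\lesssim\log^2\frac\kappa\eps+\kappa\log\frac1\eps\lesssim\frac\kappa{\eps^2}\,.
\]

If the final interval contains $m$, then $|r_0-m|\le2$. There are two ways in which this can fail.

First, the initial interval may miss $m$. Let $\xi\defeq g_\theta(m)-g(m)=g_\theta(m)-n/m$ for the direction used in the bisection, so that $|a_0-m|\le1+|\xi|$. The spherical gradient of $\xi$ has norm at most $2\kappa m\le2\kappa\sqrt n$. Applying \eqref{eq:poincare} to $\xi$ and to $\xi^2$ gives $\E\xi^2\le4\kappa^2$ and $\E\xi^4\le80\kappa^4$. If the initial interval misses $m$, then $|\xi|\ge W_0/2$ and $|r_0-m|\le4|\xi|$. This event contributes at most $64\,\E\xi^4/W_0^2\lesssim\eps^4$.

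Second, $m$ may be removed at an iteration of length $W$, in which case $|r_0-m|\le W$. This requires $|a-m|\ge W/4>1$, so that $|F'(a)|\ge W/4$. It also requires the median to deviate from $F'(a)$ by at least $|F'(a)|$. By \eqref{eq:noise2} and Chebyshev's inequality, each average deviates this much with conditional probability at most
\[
\frac{10\kappa}{|F'(a)|}\cdot\frac W{160\kappa}\le\frac14\,.
\]
By Hoeffding's inequality, the median does so with probability at most $(\eps/W)^4$. These events contribute at most $\sum_WW^2(\eps/W)^4\lesssim\eps^4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The integration stage makes at most $10J$ queries, so the query bound follows from Lemma~\ref{lem:loc}. The output profile takes values in the closure of $I$. By Lemma~\ref{lem:basic}, we always have
\begin{align}\label{eq:crude}
\|\hat T-\Trad\|_{L^2(\rho)}\le R+|r_0-m|+1\,.
\end{align}
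Hence, by Lemma~\ref{lem:loc}, the event $|r_0-m|>2$ contributes $O(R^2\eps^4)=O(\eps^2)$ to the mean squared error. From now on we condition on $r_0$ and assume $|r_0-m|\le2$. Then $m\in I$, and Lemma~\ref{lem:basic} gives
\begin{align}\label{eq:tail}
\nu(I^c)\le2e^{-(R-2)^2/4}\le2\eps^2\le1/2\,.
\end{align}

\textbf{Step 1: Separate bias and noise.}
Consider one run. Let $s(r)$ and $\delta(r)$ be the midpoint and the length of the cell containing $r$. The offsets $x_j=j/(J-j)$ satisfy $x_{J-1}\ge R$ and $x_{j+1}-x_j\le2(1+x_j)^2/J$. Consequently, on $I$,
\begin{align}\label{eq:mesh}
\kappa\,\delta(r)\lesssim\eps^2(1+|r-m|)^2\lesssim\eps^2R^2\lesssim1\,.
\end{align}
We have $\hat\nu\propto e^{-F-D}\mathbf 1_I$ with $D=B+S$, where
\[
B(r)\defeq\int_m^r\bigl(g(s(t))-g(t)\bigr)\dd t\,,\qquad S(r)\defeq\int_m^r\bigl(\hat g(t)-g(s(t))\bigr)\dd t\,.
\]
Since $g$ is $\kappa$-Lipschitz, $|B|\lesssim\eps^2R^3\lesssim\eps$ on $I$. The derivative $S'$ is constant on each cell, and its values on different cells are independent and centered. Since each $g_\theta$ is $\kappa$-Lipschitz, \eqref{eq:noise1} and \eqref{eq:mesh} give
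\begin{align}\label{eq:cellvar}
\E S'(r)^2=v(s(r))\le2v(r)+2\kappa^2\delta(r)^2\lesssim\kappa\,(1+|r-m|)\,(Z^{-2}+|F'(r)|)\,.
\end{align}

\textbf{Step 2: Prove a weighted maximal inequality.}
This step is a form of the inequality of \citet{HR55}. Let $w>0$ be continuously differentiable and non-decreasing as $r$ moves away from $m$ on either side. Put $Y(r)\defeq\int_m^rS'/w$. Integration by parts gives $|S(r)|\le2w(r)\sup_I|Y|$.

On each side of $m$, the function $Y$ is monotone within each cell, and its values at the cell boundaries are partial sums of independent centered variables. We apply Doob's inequality on each side, and the Cauchy--Schwarz inequality in each cell. With \eqref{eq:mesh} and \eqref{eq:cellvar}, this gives
\begin{align}\label{eq:maximal}
\E\sup_I\frac{S^2}{w^2}\le16\int_I\frac{\delta(r)\,v(s(r))}{w(r)^2}\dd r\lesssim\eps^2\int_I\frac{(1+|r-m|)^3\,(Z^{-2}+|F'(r)|)}{w(r)^2}\dd r\,.
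\end{align}
For $H\ge1$, Lemma~\ref{lem:basic} gives $H+F\ge\max\{H,|r-m|/Z\}$. Therefore
\[
\int_0^\infty\frac{Z^{-2}+|F'|}{(H+F)^2}\dd r\le\frac4{ZH}+\frac2H\lesssim\frac1{ZH}\,.
\]
Apply \eqref{eq:maximal} with $w=(1+F)^2$, using $(1+|r-m|)^3\lesssim(1+F)^2$. Apply it again with $w=H+F$, using $1+|r-m|\lesssim R$. We obtain
\begin{align}\label{eq:twobounds}
\E\sup_I\frac{S^2}{(1+F)^4}\lesssim\frac{\eps^2}Z\,,\qquad\E\sup_I\frac{S^2}{(H+F)^2}\lesssim\frac{\eps^2R^3}{ZH}\,.
\end{align}

\textbf{Step 3: Bound the error of one run.}
Take $H\defeq\max\{1,\eps/Z\}$, and call the run \emph{good} if $|S|\le(H+F)/4$ on $I$. Since $ZH\ge\eps$, \eqref{eq:twobounds} and Markov's inequality show that a run is bad with probability $O(\eps R^3)$.

For a good run, Proposition~\ref{prop:stab} applies with $A=CH$. If $Z<\eps$, then \eqref{eq:stab1} gives $W_2(\hat\nu,\nu)\lesssim ZH=\eps$. If $Z\ge\eps$, then $A$ is a universal constant, and \eqref{eq:stab2}, \eqref{eq:tail}, and \eqref{eq:twobounds} bound the expected squared error on good runs by $CZ^2(\eps^2+\eps^2/Z)$. In both cases,
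\begin{align}\label{eq:onerun}
\E\bigl[W_2^2(\hat\nu,\nu)\,\mathbf 1_{\rm good}\bigr]\lesssim\eps^2\,.
\end{align}

\textbf{Step 4: Take the median.}
The pointwise median $\hat\Psi_{\rm med}$ of $\hat\Psi_1,\dots,\hat\Psi_5$ is continuous and increasing, so it is a profile. The median of five numbers lies between the smallest and the largest of any three of them. If at least three runs are good, then pointwise
\[
|\hat\Psi_{\rm med}-\Psi^\star|^2\le\sum_{i\text{ good}}|\hat\Psi_i-\Psi^\star|^2\,.
\]
By \eqref{eq:isometry} and \eqref{eq:onerun}, this event contributes $O(\eps^2)$. The runs are independent given $r_0$, so at least three are bad with probability $O(\eps^3R^9)$. By \eqref{eq:crude}, that event contributes $O(\eps^3R^{11})=O(\eps^2)$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}
Bisection on the sign of $F'$ finds $r_0$ with $|r_0-m|\le1$ in $O(\log d)$ evaluations. Define $R$ and $I$ as in Algorithm~\ref{alg}, and cut $I$ into $\lceil2R/\eps\rceil$ equal cells. Let $\hat F$ be continuous and piecewise linear, with slope on each cell equal to the value of $F'$ at its right endpoint. We return the radial map whose profile pushes $\tilde\rho$ to $\hat\nu\propto e^{-\hat F}\mathbf 1_I$.

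Since $F'$ is increasing, $F'(r)\le\hat F'(r)\le F'(r+\eps)$ almost everywhere on $I$. Write $q_\mu$ for the quantile function of $\mu$. The likelihood ratio order gives
\[
q_{\nu|_I}\ \ge\ q_{\hat\nu}\ \ge\ q_{\nu|_{I+\eps}}-\eps\ \ge\ q_{\nu|_I}-\eps\,,
\]
where the last inequality holds because moving the conditioning interval to the right increases quantiles. Hence $W_2(\hat\nu,\nu|_I)\le\eps$. By \eqref{eq:stab2} with $D=0$ and by \eqref{eq:tail}, $W_2(\nu|_I,\nu)\lesssim\eps$. We conclude by \eqref{eq:isometry}, after replacing $\eps$ with $c\eps$.\qed

\section{Omitted proofs from Section~\ref{sec:lower}}\label{app:lower}
Fix an $\eps$-accurate algorithm that makes $N$ queries. By Markov's inequality, its error is less than $3\eps$ with probability at least $8/9$. It therefore distinguishes, with this probability, between two families of admissible potentials whose optimal maps are at mutual distance at least $6\eps$. In parts~(b) and~(c) we combine this with Pinsker's inequality: if a test errs with probability at most $1/4$ under each of two hypotheses, then the KL divergence between the two laws of the observations is at least $1/2$.

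\subsection{Proof of Theorem~\ref{thm:lower}(a)}
Fix a smooth function $\zeta$ supported in $(-1,1)$, with $\int\zeta=0$ and $|\zeta'|\le1/2$, that equals a constant $\eta\in(0,1/4]$ on $[-1/2,1/2]$. Let $f_0(r)\defeq3r/2-n/r$, whose zero is $m_0\defeq\sqrt{2n/3}$, and put $w_j\defeq(\eta/16)^j\,m_0/2$. Let $K$ be the largest integer with $w_K\ge3$, so that $K\gtrsim\log d$ for $d\ge C$. Given signs $\sigma_0,\dots,\sigma_{K-1}$, define recursively
\[
f_{j+1}(r)\defeq f_j(r)+\sigma_jw_j\,\zeta\Bigl(\frac{r-m_j}{w_j}\Bigr)\,,\qquad\cI_j\defeq[m_j-w_j,m_j+w_j]\,,
\]
where $m_j$ is the zero of $f_j$.

We check by induction that $f_j'=f_0'\in[3/2,8]$ on $\cI_j$. If this holds for $j$, then $f_{j+1}=f_j+\sigma_j\eta w_j$ on the middle half of $\cI_j$. Its zero there lies on the side of $m_j$ determined by $\sigma_j$, at a distance between $2w_{j+1}$ and $2\eta w_j/3$. Hence $\cI_{j+1}$ lies in the middle half of $\cI_j$, which completes the induction. Also, the two possible intervals $\cI_{j+1}$ are separated by at least $2w_{j+1}$.

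The derivatives of the perturbations are non-zero on disjoint sets. So each $f_j$ is increasing, and $g(r)\defeq f_K(r)+n/r$ satisfies $1\le g'\le2$ and equals $3r/2$ near zero. Thus $V(x)\defeq\int_0^{\|x\|}g$ is admissible, and its radial law has mode $m_K$. Distinct sign vectors give modes at distance at least $6$. By Lemma~\ref{lem:basic} and \eqref{eq:isometry}, their optimal maps are at distance at least $4\ge6\eps$. The algorithm therefore recovers all the signs with probability at least $8/9$.

Choose the signs uniformly at random. Since $\int\zeta=0$, the answer to a query $x$ with $\|x\|\notin\cI_j$ depends only on $\sigma_0,\dots,\sigma_{j-1}$. We may thus answer a query by revealing further signs in order, until $\|x\|$ is outside the current interval or no signs remain. Each new sign ends this procedure with conditional probability at least $1/2$, so at most $2N$ signs are revealed in expectation. If some sign is never revealed, the algorithm succeeds with conditional probability at most $1/2$. Hence $8/9\le2N/K+1/2$, and $N\gtrsim\log d$.\qed

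\subsection{Proof of Theorem~\ref{thm:lower}(b)}
Let $k\defeq\lfloor d/(4\kappa)\rfloor$ and $\Delta\defeq\lceil48\eps\sqrt d/\kappa\rceil$. For $d\ge C\kappa^2/\eps^2$, we have $k\ge\max\{4,d/(8\kappa)\}$ and $\Delta\le49\eps\sqrt d/\kappa\le d/(4\kappa)$. Consider
\[
V(x)=\tfrac12\|x\|^2+\tfrac{\kappa-1}2\|Px\|^2\,,
\]
where $P$ is a uniformly random orthogonal projection of rank $q\in\{k,k+\Delta\}$. Then $\Trad(x)=\tau(q)\,x$ with $\tau(q)\defeq(1+(\kappa-1)q/d)^{-1/2}$. On $[0,d/(2\kappa)]$ we have $|\tau'|\ge\kappa/(8d)$. The two possible maps are therefore at distance at least $\kappa\Delta/(8\sqrt d)\ge6\eps$.

Suppose $N\le k/2$, and answer each query $x$ by revealing $Px$, which determines $V(x)$ and $\nabla V(x)$. We claim that after $j$ queries, $P$ is known on a $P$-invariant subspace $E_j$ of dimension $2j$, and that its restriction to $E_j^\perp$ is conditionally a uniform projection of rank $q-j$. Given this for $j$, we may assume that the next query is a unit vector $u\in E_j^\perp$. The answer is
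\[
Pu=\beta_ju+\sqrt{\beta_j(1-\beta_j)}\,u'\,,\qquad\beta_j\sim\operatorname{Beta}\Bigl(\frac{q-j}2,\frac{d-q-j}2\Bigr)\,,
\]
where $u'$ is an independent uniform unit vector orthogonal to $E_j$ and $u$. The plane spanned by $u,u'$ is also spanned by $Pu$ and $u-Pu$, so it is invariant and $P$ has rank one on it. Add this plane to $E_j$ to form $E_{j+1}$. The conditional law of $P$ is invariant under all rotations that fix $E_{j+1}$ pointwise, which proves the claim for $j+1$.

Only the law of $\beta_j$ depends on $q$. The KL divergence between its two laws is $\Lambda(\Delta/2)-\Lambda(0)-\Lambda'(0)\,\Delta/2$, where
\[
\Lambda(s)\defeq\log\Gamma\Bigl(\frac{k-j}2+s\Bigr)+\log\Gamma\Bigl(\frac{d-k-j}2-s\Bigr)\,.
\]
For $0\le s\le\Delta/2$, both arguments are at least $k/4\ge1$. Since $(\log\Gamma)''(y)\le2/y$ for $y\ge1$, we get $\Lambda''\le16/k$, and the divergence is at most $2\Delta^2/k$. The chain rule gives $2N\Delta^2/k\ge1/2$. Whether or not $N\le k/2$, we conclude that $N\ge k/(4\Delta^2)\gtrsim\kappa/\eps^2$.\qed

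\subsection{Proof of Theorem~\ref{thm:lower}(c)}
Put $t\defeq\lceil\log(\kappa/\eps)\rceil$ and $k\defeq t^6$. We make no attempt to optimize powers of $t$. We may assume that $t$ exceeds a large universal constant, since otherwise $\kappa/\eps^2$ is bounded and part~(a) suffices. By the hypothesis and part~(b), we may also assume $k^{20}\le d\le C\kappa^2/\eps^2$. Call a quantity \emph{negligible} if it is $O(e^{-ct^2})$. This property survives multiplication by fixed powers of $\kappa$, $1/\eps$, $d$, and $k$.

\textbf{Step 1: Define the building blocks.}
Let $h\in C^2(\R)$ vanish on $(-\infty,0]$ and satisfy $h''(s)=\min\{s,1\}$ for $s\ge0$. Let $\mathsf B\subset\R^k$ be the ball of radius $t^3+3t$ about the origin. Choose a smooth radial cutoff $\chi:\R^k\to[0,1]$ that is supported in $\mathsf B$, equals $1$ for $\|y\|\le t^3+2t$, and has gradient and Hessian of norm $O(1)$. For $u\in S^{k-1}$, define
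\[
U(y)\defeq h(\|y\|-t^3-t)\,,\qquad\varphi_u(y)\defeq\chi(y)\,h(\langle u,y\rangle-t)\,.
\]
Then $0\preceq\nabla^2U\preceq I$ everywhere, and $\nabla^2U\succeq k^{-1}I$ on the shell $t^3+2t\le\|y\|\le t^3+3t$. Say that $u$ is \emph{active} at $y$ if $y\in\mathsf B$ and $\langle u,y\rangle>t$. The value, gradient, and Hessian of $\varphi_u$ have norm $O(k)$, and they vanish at $y$ unless $u$ is active at $y$.

For $u$ uniform on $S^{k-1}$, define
\[
s_0\defeq\frac{t-1/t}{t^3+3t}\,,\qquad s_1\defeq\frac{t+1/t}{t^3-t}\,,\qquad p\defeq\PP(u_1>s_0)\,.
\]
For every $y\in\mathsf B$, we have $\PP(\langle u,y\rangle>t-1/t)\le p$. The standard cap bound $p\le e^{-ks_0^2/2}$ shows that $p$ is negligible. The density of $u_1$ is proportional to $(1-s^2)^{(k-3)/2}$. On $[s_0,2s_1-s_0]$, an interval of length $O(t^{-4})$, its logarithmic derivative is $O(t^4)$. So the density varies by a bounded factor there, and
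\begin{align}\label{eq:cap}
\PP(u_1>s_1)\gtrsim p\,.
\end{align}

\textbf{Step 2: Construct two random potentials.}
Set
\[
\alpha\defeq\frac{\kappa-1}{2k^5}\,,\qquad Q\defeq\frac d{\alpha k^8}\,,\qquad b\defeq\lceil Q\rceil\,,\qquad\beta\defeq\frac{k^{10}\eps}{\sqrt d}\le1\,.
\]
Since $Q\le2d/k^3$, we have $bk\le d$. Let $y_1,\dots,y_b\in\R^k$ be disjoint blocks of coordinates of $x$. Under hypothesis $i\in\{0,1\}$, let $\Pi_1,\dots,\Pi_b$ be independent Poisson processes on $S^{k-1}$, each with uniform intensity of total mass $(1+i\beta)\,Q/(bp)$. Define
\[
V(x)\defeq\frac{\|x\|^2}2+\alpha\sum_{j=1}^b\Bigl(k^5\,U(y_j)+\sum_{u\in\Pi_j}\varphi_u(y_j)\Bigr)\,.
\]
Call a realization \emph{typical} for hypothesis $i$ if the following two conditions hold.
\begin{enumerate}
\item[(i)] For every $j$ and $y$, at most $k^2$ points of $\Pi_j$ are active at $y$.
\item[(ii)] The total number $M$ of points satisfies $|M-(1+i\beta)\,Q/p|\le\beta Q/(4p)$.
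\end{enumerate}
Each condition fails with negligible probability. For (ii), Chebyshev's inequality gives the bound $32p/(\beta^2Q)$. For (i), take a $(1/t)$-net of $\mathsf B$ with at most $(Ct^4)^k$ points. If $u$ is active at $y$, then $\langle u,y'\rangle>t-1/t$ for the nearest net point $y'$. For fixed $j$ and $y'$, the number of such $u\in\Pi_j$ is Poisson with mean at most $2$. It exceeds $k^2$ with probability $O(e^{-k^2})$, and a union bound applies.

Under (i), the Hessian of $\sum_{u\in\Pi_j}\varphi_u$ has norm $O(k^3)$. It is positive semidefinite off the shell, and on the shell $k^5\nabla^2U\succeq k^4I$. Each summand in the definition of $V$ therefore has Hessian between $0$ and $2k^5I$. Hence typical potentials satisfy $I\preceq\nabla^2V\preceq\kappa I$, and clearly $\nabla V(0)=0$.

\textbf{Step 3: Separate the optimal maps.}
Let $y$ be the first block of $r\theta$, and set $\bar U(r)\defeq\E U(y)$ and $\bar\varphi(r)\defeq\E\varphi_u(y)$. By rotation invariance, $\bar\varphi$ does not depend on $u$, so we may take $u$ uniform and independent of $y$. Then
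\[
g(r)=r+\alpha bk^5\,\bar U'(r)+\alpha M\,\bar\varphi'(r)\,.
\]
Let $I$ and $I^+$ be the intervals centered at $\sqrt d$ with radii $\sqrt d/k$ and $2\sqrt d/k$. For $r\in I^+$, the norm $\|y\|$ is an $r$-Lipschitz function of $\theta$ with $\E\|y\|^2=k+O(1)$. By concentration on the sphere, $\bigl|\|y\|-t^3\bigr|>t$ has negligible probability. In particular, $\bar U'$ and $\bar U''$ are negligible on $I^+$.

Next, $r\bar\varphi'(r)=\E\langle y,\nabla\varphi_u(y)\rangle$ and $r^2\bar\varphi''(r)=\E\langle y,\nabla^2\varphi_u(y)\,y\rangle$. Given $y$, both expectations over $u$ are $O(pk^2)$. When $\bigl|\|y\|-t^3\bigr|\le t$, we also have
\[
\langle y,\nabla\varphi_u(y)\rangle=\langle u,y\rangle\,h'(\langle u,y\rangle-t)\ge\frac1{2t}\,\mathbf 1\{\langle u,y\rangle>t+1/t\}\,,
\]
whose expectation over $u$ is at least $cp/t$ by \eqref{eq:cap}. The other values of $y$ contribute $p$ times a negligible quantity. Thus, on $I^+$,
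\begin{align}\label{eq:phibar}
\frac p{k\sqrt d}\le\bar\varphi'\lesssim\frac{pk^2}{\sqrt d}\,,\qquad|\bar\varphi''|\lesssim\frac{pk^2}d\,.
\end{align}

For a typical potential, $\alpha Mp\le3d/k^8$. Hence $F''\le3$ on $I^+$, and $|m-\sqrt d|\le|F'(\sqrt d)|\le\sqrt d/(4k)$. By Lemma~\ref{lem:basic}, the complements of $I$ and of $I+7\eps$ have negligible mass under $\nu$. By \eqref{eq:stab2} with $D=0$, conditioning $\nu$ on either interval changes its mean by a negligible amount.

Now take a typical potential for each hypothesis, with subscripts $0$ and $1$. By (ii) and \eqref{eq:phibar}, on $I^+$,
\[
F_1'-F_0'=\alpha\,(M_1-M_0)\,\bar\varphi'\ge\frac{\alpha\beta Q}{2k\sqrt d}=\frac{k\eps}2\ge21\eps\,.
\]
Since $F_0''\le3$ on $I^+$, it follows that $F_1'(r)\ge F_0'(r+7\eps)$ on $I$. By the likelihood ratio order, the mean of $\nu_0|_{I+7\eps}$ exceeds that of $\nu_1|_I$ by at least $7\eps$. So the means of $\nu_0$ and $\nu_1$ differ by at least $6\eps$. By \eqref{eq:isometry}, the optimal maps are at distance at least $6\eps$. The algorithm thus yields a test between the hypotheses that errs with probability at most $1/4$ under each.

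\textbf{Step 4: Bound the information in a query.}
Answer a query $x$ by revealing, for each $j$, the points of $\Pi_j$ that are active at $y_j$. They determine $V(x)$ and $\nabla V(x)$. Under hypothesis $0$, the caps explored by one query have total intensity at most $b\cdot p\cdot Q/(bp)=Q$. Given the past, the processes on the unexplored regions are still Poisson with their original intensities. The conditional KL divergence contributed by one query is therefore at most
\[
Q\,\bigl(\beta-\log(1+\beta)\bigr)\le\frac{Q\beta^2}2=\frac{k^{17}\eps^2}{\kappa-1}\,.
\]
By the chain rule, $N\ge(\kappa-1)/(2k^{17}\eps^2)$.\qed

\end{document}
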